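\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\teps}{\tilde{\eps}}
\newcommand{\trho}{\tilde{\rho}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Exp}[1]{\mathrm{Exp}_{#1}}
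\newcommand{\Gam}[1]{\mathrm{Gam}_{#1}}
\newcommand{\Ray}[1]{\mathrm{Ray}_{#1}}

\allowdisplaybreaks

\title{Private Hyperparameter Tuning with\\ Optimal Ex-Post Concentrated Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Private hyperparameter tuning releases the best output of several differentially private (DP) mechanisms. \citet{GKK25} showed that when these mechanisms have different budgets $\eps_1,\dots,\eps_d$, it suffices to pay $2\eps_i+\eps'$ ex post, where $i$ is the winner and $\eps'$ is a free parameter. They asked for a version under zero-concentrated DP (zCDP), and for a R\'enyi version without their auxiliary parameters $\ell_i$.

We answer both questions. Given $\rho_j$-zCDP mechanisms, our algorithm matches, with probability $1-\beta$, any quality that some mechanism reaches with probability $p$. Its ex-post zCDP cost is
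\[
O\Big(\rho'+\rho_i\log\frac{e}{p\,w_i}+\frac{\rho_i^2}{\rho'}\log\frac{1}{\beta}\Big),
\]
where $\rho'\le1$ and the weights $w_j$, of total mass at most one, can be chosen freely. This is the entire tradeoff in the high-privacy regime: every black-box tuner whose costs are below a universal constant is matched by some choice of $\rho'$ and $w$, at all indices simultaneously, up to a universal factor.

We also strengthen the pure-DP theorem in two ways. The cost $2\eps_i+\eps'$ can be attained together with ex-post zCDP cost $O(\eps_i^2+\eps'^2)$. When the goal is the smallest budget that passes a utility test, the cost $(2+\eta)\eps_i$ can be attained with a number of runs that does not depend on the budgets. The previous bound was exponential in their ratio.
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\citep{DMNS06} bounds the influence of one individual on the result of a computation. The bound, called the privacy budget, is normally fixed \emph{ex ante}, before the computation starts. An analyst who must reach a given accuracy rarely knows which budget will be enough. The following relaxation lets the charge be determined after the result is known.

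\begin{definition}[Ex-post Pure-DP, \citealp{WRLWN19}]
Let $\teps$ be a non-negative function on outputs. A mechanism $\cM$ is \emph{ex-post $\teps$-DP} if $\Pr[\cM(D)=y]\le e^{\teps(y)}\Pr[\cM(D')=y]$ for every output $y$ and all neighboring datasets $D,D'$. When $\teps$ is a constant $\eps$, we call $\cM$ \emph{$\eps$-DP}.
\end{definition}

\paragraph{Utility-First DP Mechanisms.}
The first ex-post mechanisms reduce Laplace or Gaussian noise gradually and charge only for the last release \citep{KHP16,WRLWN19,WRWR22}. Ex-post R\'enyi DP (RDP) was defined by \citet{GKK25} and by \citet{RKH26}. The latter also formulate ex-post zero-concentrated DP (zCDP). The zCDP notion is attractive because one number controls all R\'enyi orders, so a single budget can be shared with any workload of Gaussian mechanisms.

\paragraph{Hyperparameter Tuning with DP.}
\citet{LT19} showed that the best of many runs of an $\eps$-DP mechanism can be released at cost $3\eps$, and that a factor of about $2$ is needed. \citet{PS22} attained the factor $2$ and treated RDP. \citet{CLNSS23} obtained high-confidence guarantees by dropping runs with a shared random probability, and \citet{KRW24} gave an analysis through privacy profiles. These results are ex ante. \citet{CHU26} study the related problem of threshold testing, with ex-ante and ex-post pure-DP guarantees.

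The work closest to ours is that of \citet{GKK25}. Their main theorem (Theorem~11) selects among $\eps_j$-DP mechanisms at ex-post cost $2\eps_i+\eps'$, where $i$ is the index of the winner. For $(\alpha,\eps_j)$-RDP mechanisms, their Theorem~13 gives the cost
\begin{equation}\label{eq:old}
(2+\ell_i)\eps_i+(1+\ell_i)\eps'+\frac{\log(\tau+1)+\sum_{j\ne i}e^{-\eps_j(1+\alpha\ell_i)}}{\alpha-1},
\end{equation}
where $\tau$ is the expected total number of runs and $\ell_i\ge0$ is arbitrary. Here the winner's cost depends on the budgets of the losers. Moreover, at order $\alpha=2$ the bound does not vanish as the budgets tend to zero, so it gives no useful zCDP guarantee. They leave two questions open: whether the $\ell_i$ can be removed, and whether a zCDP version holds. We are not aware of a later answer to either.

\subsection{Our Contributions}

We use the accuracy guarantee of \citet[Theorem~12]{GKK25}: any quality that some mechanism reaches with probability $p$ must be reached by the tuner with probability $1-\beta$.

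Our main result determines the ex-post zCDP cost of this task. For budgets $\rho_1,\dots,\rho_d>0$, a parameter $\rho'\in(0,1]$, and weights $w_j>0$ with $\sum_jw_j\le1$, put
\begin{equation}\label{eq:Gamma}
\Gamma_j(\rho',w):=\rho'+\rho_j\log\frac{e}{p\,w_j}+\frac{\rho_j^2}{\rho'}\log\frac2\beta .
\end{equation}
We give a tuner that charges $O(\Gamma_i(\rho',w))$ when mechanism $i$ wins (Theorem~\ref{thm:zcdp}). The budgets of the losers do not appear. Conversely, suppose a black-box tuner charges $c_i$ when mechanism $i$ wins, and all $c_i$ are below a universal constant. Then there are $\rho'$ and $w$ with $c_i=\Omega(\Gamma_i(\rho',w))$ for all $i$ (Theorem~\ref{thm:lower}).

The last term of \eqref{eq:Gamma} has no counterpart in pure-DP. There, a small $\eps'$ costs only running time. Under zCDP, making one mechanism cheap forces the others to become expensive. In particular, the smallest factor $F$ for which one can always charge $F\rho_i$ is
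\[
\Theta\Big(\log\frac dp+\sqrt{\frac{\rho_{\max}}{\rho_{\min}}\log\frac1\beta}\Big)
\]
when the budgets are small (Corollary~\ref{cor:factor}).

For pure-DP mechanisms, we strengthen the main theorem of \citet{GKK25} in two separate ways. First, each mechanism can have its own $\eps'_j$ (Theorem~\ref{thm:pure}). In utility-first search, this gives cost $(2+\eta)\eps_i$ with about $(2/\beta)^{1/\eta}/p$ runs per mechanism, in place of $(2/\beta)^{\eps_{\max}/(\eta\eps_{\min})}/p$. Second, a change of noise keeps the cost $2\eps_i+\eps'$ and adds an ex-post zCDP guarantee of $O(\eps_i^2+\eps'^2)$ (Theorem~\ref{thm:both}). We show that the original algorithm has no such guarantee.

For RDP, we remove the $\ell_i$ and all dependence on the losers' budgets from \eqref{eq:old}, by changing the rates at which runs are dropped (Theorem~\ref{thm:rdp}). The constants in our pure-DP and RDP bounds are small and explicit. The universal constants in our zCDP bounds are large, and we have not optimized them.

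\section{Preliminaries}

We write $D\sim D'$ for a symmetric neighboring relation on a set $\cD$ of datasets. Output sets are countable, logarithms are natural, and $x_+=\max(x,0)$. \emph{Weights} are numbers $w_1,\dots,w_d>0$ with $\sum_jw_j\le1$.

\paragraph{Ex-Ante DP.}
For $\alpha>1$, let $\mathrm D_\alpha(P\|P')=\frac1{\alpha-1}\log\sum_oP(o)^\alpha P'(o)^{1-\alpha}$. A mechanism is \emph{$(\alpha,\eps)$-RDP} if this divergence is at most $\eps$ between its output distributions on any two neighbors \citep{Mir17}. Call $P,P'$ \emph{$\rho$-close} if their divergences in both directions are at most $\alpha\rho$ for all $\alpha>1$. A mechanism is \emph{$\rho$-zCDP} if its output distributions on neighbors are $\rho$-close \citep{BS16}. Closeness is preserved by post-processing, and two unit-variance Gaussians whose means differ by $\sqrt{2\rho}$ are $\rho$-close. For $\rho$-close $P,P'$, Markov's inequality at order $1+z/(2\rho)$ gives
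\begin{equation}\label{eq:zcdp-tail}
\Pr_{o\sim P}\Big[\log\frac{P(o)}{P'(o)}>\rho+z\Big]\le e^{-z^2/(4\rho)}\qquad\text{for all }z\ge0 .
\end{equation}

\paragraph{Ex-Post DP.}
Let $\cA,\cA'$ be the output distributions of an algorithm on $D\sim D'$, and let $L(y)=\log(\cA(y)/\cA'(y))$ be the privacy loss.

\begin{definition}[Ex-post RDP and zCDP, \citealp{GKK25,RKH26}]
The algorithm is \emph{ex-post $(\alpha,\teps)$-RDP} if $\E_{y\sim\cA}[e^{(\alpha-1)(L(y)-\teps(y))}]\le1$ for all $D\sim D'$. It is \emph{ex-post $\trho$-zCDP} if it is ex-post $(\alpha,\alpha\trho)$-RDP for every $\alpha>1$.
\end{definition}

Applying the privacy filter of \citet[Section~5]{GKK25} at each order shows that ex-post zCDP costs can be deducted from an ex-ante zCDP budget. We will use the following consequence of the definition.

\begin{lemma}\label{lem:event}
Suppose the algorithm is ex-post $\trho$-zCDP, and $\trho\le c$ on a set $E$ of outputs, where $c>0$. Then
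\[
\sqrt{\log(1/\cA'(E))}\le\sqrt{\log(1/\cA(E))}+\sqrt c\qquad\text{and}\qquad|\cA(E)-\cA'(E)|\le\sqrt c .
\]
\end{lemma}
\begin{proof}
For $t>0$, H\"older's inequality gives $\cA(E)^{1+t}\cA'(E)^{-t}\le\E_\cA[e^{tL}\one_E]\le e^{t(1+t)c}$. Write $\cA(E)=e^{-a^2}$ with $a\ge0$. Then $\log(1/\cA'(E))\le(1+1/t)a^2+(1+t)c$, and the infimum over $t$ is $(a+\sqrt c)^2$. The second claim follows by symmetry, since $a\mapsto e^{-a^2}$ is $1$-Lipschitz.
\end{proof}

\paragraph{DP Selection Problem.}
We are given mechanisms $\cM_1,\dots,\cM_d:\cD\to\cO$, where $\cO$ is totally ordered. A run of $\cM_j$ with result $o$ produces the \emph{candidate} $(o,j)$. Candidates are ordered lexicographically, and $\bot$ lies below all of them. A \emph{tuner} runs the mechanisms and returns either $\bot$ or a candidate that it has seen. We write $\cQ_j,\cQ'_j$ for the distributions of $\cM_j(D),\cM_j(D')$.

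Throughout, $p\in(0,1]$, $\beta\in(0,1/2]$, and $B:=\log(2/\beta)>1$. A tuner is \emph{$(p,\beta)$-accurate} if, whenever $\Pr[\cM_j(D)\ge o^*]\ge p$ for some $j$ and $o^*$, it returns a candidate $(o,i)$ with $o\ge o^*$ with probability at least $1-\beta$.

\paragraph{Probability Notation.}
$\Poi(\mu)$ is the Poisson distribution with mean $\mu$. On $k\ge0$, the exponential distribution $\Exp{a}$ has density $ae^{-ak}$, the Gamma distribution $\Gam{a}$ has density $a^2ke^{-ak}$, and the Rayleigh distribution $\Ray{a}$ has density $2a^2ke^{-a^2k^2}$. For $t>0$ and $x\in\R$, we have
\begin{equation}\label{eq:taylor}
e^{tx}\le1+t(1-e^{-x})+\tfrac{t(t+1)}2\,x^2\max(e^{tx},e^{-x}).
\end{equation}
This is Taylor's theorem for $e^{tx}-1-t(1-e^{-x})$, whose value and derivative vanish at $0$ and whose second derivative is $t^2e^{tx}+te^{-x}$.

\section{Warm-Up: Random Dropping with Free Rates}

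All our upper bounds use Algorithm~\ref{alg:main}. It is a Poisson version of the random dropping algorithm of \citet{GKK25}, in which the dropping rates are no longer tied to the budgets. Poisson numbers of runs appear in \citet{PS22} and, with an exponentially perturbed mean, in \citet{CHU26}.

\begin{algorithm}[ht]
\caption{Hyperparameter Tuning with Poisson Random Dropping}
\label{alg:main}
\begin{algorithmic}
\item[\textbf{Parameters:}] Distribution $\cE$ on $\R_{\ge0}^d$; mechanisms $\cM_j$, intensities $T_j>0$, rates $\lambda_j\ge0$ for $j\in[d]$.
\REQUIRE Dataset $D$.
\STATE Sample $k=(k_1,\dots,k_d)\sim\cE$
\FOR{$j=1,\dots,d$}
\STATE Sample $N_j\sim\Poi(T_je^{-\lambda_jk_j})$ and run $\cM_j(D)$ independently $N_j$ times
\ENDFOR
\RETURN the largest candidate produced, or $\bot$ if there is none
\end{algorithmic}
\end{algorithm}

If $\cE$ is a distribution on $\R_{\ge0}$, all $k_j$ are set to one common sample $k$. The expected number of runs of $\cM_j$ is at most $T_j$, and the probability of $\bot$ does not depend on $D$.

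\begin{lemma}[Accuracy]\label{lem:acc}
Suppose $\Pr[k_j>K_j]\le\beta/2$ and $T_j\ge(B/p)e^{\lambda_jK_j}$ for all $j$. If $\cQ_j(G)\ge p$, then some run of $\cM_j$ lands in $G$ with probability at least $1-\beta$. In particular, Algorithm~\ref{alg:main} is $(p,\beta)$-accurate.
\end{lemma}
\begin{proof}
For each value $k_j\le K_j$, the number of runs in $G$ is Poisson with mean at least $B$. It is zero with probability at most $e^{-B}=\beta/2$.
\end{proof}

Following \citet{GKK25}, we compare noise $k$ on $D$ with noise $k+1$ (coordinatewise) on $D'$. As in the privacy-profile analysis of \citet{KRW24}, we allow the comparison an additive error. Define
\[
\delta_j:=T_j\sup_{D\sim D'}\sum_o\big(e^{-\lambda_j}\cQ'_j(o)-\cQ_j(o)\big)_+,\qquad\delta:=\sum_j\delta_j .
\]
Given $k$, the numbers of occurrences of the candidates are independent Poisson variables with means $\mu_k(o,j):=T_je^{-\lambda_jk_j}\cQ_j(o)$. Let $\mu_k(>y)$ be the total mean of the candidates above $y$. The probability of returning $y=(o,i)$ given $k$ is $(1-e^{-\mu_k(y)})e^{-\mu_k(>y)}$, that is,
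\begin{equation}\label{eq:density}
\cA_k(y)=\cQ_i(o)\,W_k(y),\qquad W_k(y):=T_ie^{-\lambda_ik_i}\int_0^1e^{-\mu_k(>y)-u\mu_k(y)}\,du .
\end{equation}
We write $\mu'_k,\cA'_k,W'_k$ for the same quantities on $D'$.

\begin{lemma}[Shift]\label{lem:shift}
For every $k$ and $y=(o,i)$, we have $W_k(y)\le e^{\lambda_i+\delta}\,W'_{k+1}(y)$.
\end{lemma}
\begin{proof}
By the definition of $\delta_j$,
\begin{equation}\label{eq:dominate}
\sum_o\big(\mu'_{k+1}(o,j)-\mu_k(o,j)\big)_+\le\delta_j .
\end{equation}
So passing from $W_k$ to $W'_{k+1}$ lowers the exponent in the integral by at most $\delta$. It multiplies the prefactor by $e^{-\lambda_i}$.
\end{proof}

\subsection{Pure-DP}

We give each mechanism its own noise level $\eps'_j>0$. Let $\Pi$ be a unit-rate Poisson point process on $\R_{\ge0}^2$, and let $\cE^\star$ be the joint distribution of
\[
k_j:=\min\{x:(x,z)\in\Pi\text{ for some }z\le\eps'_j\},\qquad j\in[d].
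\]
Then $k_j\sim\Exp{\eps'_j}$. This is a one-sided analog of the noise reduction of \citet{KHP16}, which \citet{WRWR22} applied to the threshold in AboveThreshold. For $y=(o,i)$, let $J(y)$ consist of $i$ and of all $j$ such that $\cM_j$ can produce a candidate above $y$ on some dataset.

\begin{theorem}[Ex-post Pure-DP]\label{thm:pure}
Suppose each $\cM_j$ is $\eps_j$-DP. For any intensities, Algorithm~\ref{alg:main} with $\lambda_j=\eps_j$ and $\cE=\cE^\star$ is ex-post $\teps$-DP, where $\teps(\bot)=0$ and
\[
\teps(o,i)=2\eps_i+\max_{j\in J(o,i)}\eps'_j .
\]
\end{theorem}
\begin{proof}
Here $\delta=0$. Fix $y=(o,i)$ and let $a=\max_{j\in J(y)}\eps'_j$. Both $W_k(y)$ and $W'_k(y)$ depend only on $(k_j)_{j\in J(y)}$. With probability $e^{-a}$, the process $\Pi$ has no point in $[0,1]\times[0,a]$. Conditioned on this event, $(k_j)_{j\in J(y)}$ has the unconditional distribution of $(k_j+1)_{j\in J(y)}$. Hence, by Lemma~\ref{lem:shift},
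\[
\E W'_k(y)\ge e^{-a}\,\E W'_{k+1}(y)\ge e^{-a-\eps_i}\,\E W_k(y).
\]
Multiply by $\cQ'_i(o)\ge e^{-\eps_i}\cQ_i(o)$ and use \eqref{eq:density}.
\end{proof}

Equal values $\eps'_j=\eps'$ recover the bound of \citet[Theorem~11]{GKK25}. Unequal values help in utility-first search. There, the output of each run records whether it passed a utility test. Passing outputs rank above failing ones, and among passing outputs a smaller budget ranks higher.

\begin{corollary}[Utility-First Search]
In this setting, let $\eta>0$, $\eps'_j=\eta\eps_j>0$, and $T_j=\frac Bp(2/\beta)^{1/\eta}$. A passing output of $\cM_i$ costs $(2+\eta)\eps_i$. If $\cM_j$ passes with probability at least $p$, then with probability at least $1-\beta$ the output passes and costs at most $(2+\eta)\eps_j$.
\end{corollary}
\begin{proof}
If $(o,i)$ passes, every index in $J(o,i)$ has budget at most $\eps_i$. Apply Theorem~\ref{thm:pure}, and Lemma~\ref{lem:acc} with $K_j=B/\eps'_j$.
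\end{proof}

To obtain these costs from a single $\eps'$, one needs $\eps'\le\eta\eps_{\min}$. The accuracy theorem of \citet{GKK25} then asks for $\frac Bp(2/\beta)^{\eps_{\max}/(\eta\eps_{\min})}$ copies of the mechanism with the largest budget. The price of our saving is that a failing output of $\cM_i$ may cost $2\eps_i+\eta\eps_{\max}$.

\subsection{R\'enyi DP}

The $\ell_i$ in \eqref{eq:old} come from shifting the noise by $1+\ell_i$, a distance that must suit all the losers at once. We keep the unit shift and raise each rate just enough for its own mechanism.

\begin{theorem}[Ex-post RDP]\label{thm:rdp}
Suppose each $\cM_j$ is $(\alpha,\eps_j)$-RDP. Let $w$ be weights, let $\eps'>0$, and suppose
\[
\lambda_j\ge\eps_j+\frac{\log((1+T_j)/w_j)}{\alpha-1}\qquad\text{for all }j .
\]
Then Algorithm~\ref{alg:main} with $\cE=\Exp{\eps'}$ is ex-post $(\alpha,\teps)$-RDP, where $\teps(o,i)=2\lambda_i+\eps'+1/\alpha$ and $\teps(\bot)=0$. In particular, for every $\theta\in(0,1)$ there is a $(p,\beta)$-accurate choice of parameters with
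\[
\teps(o,i)\le\frac{2\eps_i}{1-\theta}+\frac1{\alpha-1}\Big(\frac{2\log(2dB/p)}{1-\theta}+\frac B\theta+1\Big).
\]
\end{theorem}
\begin{proof}
Let $t=\alpha-1$. Apply $(x-1)_+\le x^\alpha/\alpha$ to $x=e^{-\lambda_j}\cQ'_j(o)/\cQ_j(o)$ and average over $o\sim\cQ_j$. This gives $\delta_j\le T_je^{-\alpha\lambda_j+t\eps_j}/\alpha\le w_j/\alpha$, so $\delta\le1/\alpha$.

Let $W=\E W_k$ and $W'=\E W'_k$. Since $W'\ge e^{-\eps'}\E W'_{k+1}$, Lemma~\ref{lem:shift} gives $W(o,i)\le e^{\lambda_i+\eps'+1/\alpha}W'(o,i)$. Next, apply $n\le(1+n)(1-e^{-n})$ to $n=T_ie^{-\lambda_ik}$. As $1-e^{-n}\le1-\cA_k(\bot)$, we get $W(o,i)\le(1+T_i)(1-\cA(\bot))$. Therefore
\begin{align*}
\sum_o\cA(o,i)\,e^{t(L(o,i)-\teps(o,i))}
&\le(1+T_i)(1-\cA(\bot))\,e^{-t\lambda_i}\sum_o\cQ_i(o)^\alpha\cQ'_i(o)^{1-\alpha}\\
&\le w_i(1-\cA(\bot)).
\end{align*}
The output $\bot$ contributes $\cA(\bot)$, so the total is at most $1$.

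For the last claim, take $w_j=1/d$, $\eps'=B/(\theta t)$, $\lambda_j=\frac1{1-\theta}(\eps_j+\frac1t\log\frac{2dB}p)$, and $T_j=\frac Bpe^{\theta t\lambda_j}$. Since $1+T_j\le2T_j$, the condition on $\lambda_j$ holds. Lemma~\ref{lem:acc} applies with $K_j=\theta t$.
\end{proof}

\section{Ex-Post Hyperparameter Tuning with zCDP}

We now state our main upper bound. Recall $\Gamma_j=\Gamma_j(\rho',w)$ from \eqref{eq:Gamma}.

\begin{theorem}[Ex-post zCDP]\label{thm:zcdp}
Suppose each $\cM_j$ is $\rho_j$-zCDP with $\rho_j>0$. Let $\rho'\in(0,1]$ and let $w$ be weights. Run Algorithm~\ref{alg:main} with
\[
\cE=\Ray{\sqrt{\rho'}},\qquad\lambda_j=40\sqrt{\Gamma_j},\qquad T_j=\frac Bp\exp\big(\lambda_j\sqrt{B/\rho'}\big).
\]
Then it is $(p,\beta)$-accurate and ex-post $\trho$-zCDP, with $\trho(o,i)=O(\Gamma_i)$ and $\trho(\bot)=O(\rho')$. The implied constants are universal.
\end{theorem}

The same analysis gives a second guarantee for pure-DP mechanisms.

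\begin{theorem}[Simultaneous Pure-DP and zCDP]\label{thm:both}
Suppose each $\cM_j$ is $\eps_j$-DP, and let $\eps'\in(0,1]$. For any intensities, Algorithm~\ref{alg:main} with $\lambda_j=\eps_j$ and $\cE=\Gam{\eps'}$ is both ex-post $\teps$-DP and ex-post $\trho$-zCDP, where
\[
\teps(o,i)=2\eps_i+\eps',\quad\teps(\bot)=0,\qquad\trho(o,i)=O(\eps_i^2+\eps'^2),\quad\trho(\bot)=O(\eps'^2).
\]
It is $(p,\beta)$-accurate if $T_j\ge\frac Bp\big((4+4B)/\beta\big)^{\eps_j/\eps'}$ for all $j$.
\end{theorem}

Ex ante, $\eps$-DP implies $\frac12\eps^2$-zCDP \citep{BS16}. The ex-post analog is false, and the algorithm of \citet{GKK25} is a counterexample. It runs $\cM_j$ with probability $e^{-\eps_jk}$, where $k$ is geometric with ratio $e^{-\eps'}$. Let $\cM_1$ be constant, with $\eps_1=0$. Let $\cM_2$ be a binary mechanism with $\eps_2=1$ that beats $\cM_1$ with probability $1/2$ on $D$ and $1/4$ on $D'$. Then $\cM_2$ is run with probability $\pi=\Theta(\eps')$, and $\cM_1$ wins with probability $1-\pi/2$ or $1-\pi/4$. By Lemma~\ref{lem:event}, its output has zCDP cost $\Omega(\eps')$, whereas Theorem~\ref{thm:both} charges $O(\eps'^2)$.

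The example shows the main difficulty. A quadratic cost requires the first-order term of $\E e^{tL}$ to cancel. At order $1+t$, outputs whose cost is much larger than $1/t^2$ are discounted almost completely, so they take no part in this cancellation. What remains is $t$ times the net probability that moves between cheap and expensive outputs. We bound this flow at every scale in Lemma~\ref{lem:flow}. The bound uses a noise density that vanishes linearly at zero, which is why we choose $\Ray{}$ and $\Gam{}$.

\subsection{A Sufficient Condition}

Both theorems will follow from one proposition.

\begin{proposition}\label{prop:main}
There is a universal constant $C$ with the following property. Let $r_0\in(0,1]$, let $r_j\ge\max(r_0,\lambda_j)$ for $j\in[d]$, and let $w$ be weights. Suppose that for all $j$, all $D\sim D'$, and all $x\ge0$,
\begin{equation}\label{eq:cond}
T_j\Pr_{o\sim\cQ_j}\Big[\log\frac{\cQ_j(o)}{\cQ'_j(o)}>\lambda_j+r_jx\Big]\le w_j\,\frac{r_0^2}{r_j^2}\,e^{-2x^2}.
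\end{equation}
Define $R(o,i)=r_i$ and $R(\bot)=r_0$. Then Algorithm~\ref{alg:main} with $\cE=\Ray{r_0}$ or $\cE=\Gam{r_0}$ is ex-post $CR^2$-zCDP.
\end{proposition}

In this subsection we assume these hypotheses and fix $D\sim D'$. By \eqref{eq:cond}, $\cQ_j$ and $\cQ'_j$ have the same support. Hence so do $\cA$ and $\cA'$, and we work on that support. Put
\[
Z(o,j):=\Big(\log\frac{\cQ_j(o)}{\cQ'_j(o)}-\lambda_j\Big)_+,\qquad Z(\bot):=0,\qquad\psi(x):=e^{x^2}-1 .
\]
The function $\psi$ is convex and increasing on $\R_{\ge0}$, and $\psi(\theta x)\le\theta^2\psi(x)$ for $\theta\in[0,1]$. We have $(e^{-\lambda_j}\cQ_j(o)-\cQ'_j(o))_+\le\cQ_j(o)Z(o,j)$. Integrating \eqref{eq:cond}, which holds for both orders of $D,D'$, therefore gives
\begin{equation}\label{eq:delta}
\delta_j\le w_jr_0^2/r_j,\qquad\text{and so}\qquad\delta\le r_0 .
\end{equation}

We use two properties of the noise density $f$.
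\begin{itemize}
\item[(N1)] $f(k)\le e^{r_0+Y(k)}f(k+1)$ for a function $Y\ge0$ with $\E\,\psi(Y(k)/(3r_0))\le1$.
\item[(N2)] $f(k)=k\varphi(k)$, where $\varphi$ is non-increasing and $\varphi\le2r_0^2$.
\end{itemize}
Property (N2) is immediate. For (N1), take $Y=0$ in the Gamma case. In the Rayleigh case take $Y(k)=2r_0^2k$. Since $r_0^2k^2\sim\Exp1$, the expectation is $4/5$.

The first lemma shows that the privacy loss is rarely much larger than $R$.

\begin{lemma}[Tails]\label{lem:tail}
Let $X:=(L/(4R)-1)_+$. Then $\E_\cA[(R/r_0)^2\psi(X)]\le1$.
\end{lemma}
\begin{proof}
Let $y=(o,i)$. By Lemma~\ref{lem:shift}, (N1), and $r_0+2\lambda_i+\delta\le4r_i$,
\[
\cA'(y)\ge\int_0^\infty f(k+1)\,\cA'_{k+1}(y)\,dk\ge\int_0^\infty f(k)\,\cA_k(y)\,e^{-4r_i-Y(k)-Z(y)}\,dk .
\]
Divide by $\cA(y)$ and apply Jensen's inequality, under the joint distribution of $(k,y)$ on $D$. This gives $L\le4R+\E[Y+Z\mid y]$, which also holds at $\bot$, where $L=0$. Thus $X\le\E[\frac34\cdot\frac Y{3R}+\frac14\cdot\frac ZR\mid y]$, and by convexity
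\[
\E\Big[\frac{R^2}{r_0^2}\psi(X)\Big]\le\frac34\,\E\Big[\frac{R^2}{r_0^2}\psi\Big(\frac Y{3R}\Big)\Big]+\frac14\,\E\Big[\frac{R^2}{r_0^2}\psi\Big(\frac ZR\Big)\Big].
\]
The first expectation on the right is at most $\E\,\psi(Y/(3r_0))\le1$. For the second, \eqref{eq:density} gives $\cA(o,j)\le T_j\cQ_j(o)$. So by \eqref{eq:cond} it is at most $\sum_jw_j\int_0^\infty2xe^{x^2}e^{-2x^2}dx\le1$.
\end{proof}

For a scale $r>0$, define
\begin{equation}\label{eq:scale}
H:=\{y:R(y)>r\},\qquad m(y):=\min\big(1,R(y)^2/r^2\big),\qquad\sigma:=\E_\cA[m].
\end{equation}
The second lemma bounds the flow into $H$.

\begin{lemma}[Flow]\label{lem:flow}
If $r_0\le r\le1/10$, then $\cA'(H)-\cA(H)\le17r\sigma$.
\end{lemma}
\begin{proof}
Call an index $j$ and its candidates \emph{heavy} if $r_j>r$, and \emph{light} otherwise. Fix $k$. We compare the execution on $D$ with noise $k$ to the execution on $D'$ with noise $k+1$.

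\emph{Heavy candidates.} Let $V,V'$ be the largest heavy candidates in the two executions, or $\bot$ if there is none. For a heavy candidate $v$, let $h(v),h'(v)$ be the respective probabilities that no light candidate above $v$ is produced. Set $h(\bot)=h'(\bot)=0$. By independence, $\cA_k(H)=\E\,h(V)$ and $\cA'_{k+1}(H)=\E\,h'(V')$.

By \eqref{eq:dominate}, the Poisson counts of the heavy candidates can be coupled so that none is larger in the second execution, except with probability $\sum_{j\text{ heavy}}\delta_j$. By \eqref{eq:delta}, this sum is at most $r_0^2/r$. Outside the exceptional event, $V'\le V$. As $h'$ is non-decreasing with values in $[0,1]$,
\begin{equation}\label{eq:heavy}
\cA'_{k+1}(H)\le\E\,h'(V)+r_0^2/r .
\end{equation}

\emph{Light candidates.} Fix a possible value $v\ne\bot$ of $V$. Write $h=h(v)$, and let $s=\E[m\mid k,V=v]$ in the first execution. Since $m=1$ on $H$, we have $s\ge h$. For light $j$, let $\Lambda_j$ be the sum of $\mu_k(o,j)$ over $(o,j)>v$. Then $h=\exp(-\sum_{j\text{ light}}\Lambda_j)$. From
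\[
\mu'_{k+1}(o,j)\ge e^{-2\lambda_j}\mu_k(o,j)-T_j\big(e^{-\lambda_j}\cQ_j(o)-\cQ'_j(o)\big)_+
\]
and $e^{-2\lambda_j}\ge1-2r_j$, we obtain
\begin{equation}\label{eq:light}
h'(v)\le h\,e^{2M+\delta},\qquad\text{where }M:=\sum_{j\text{ light}}r_j\Lambda_j .
\end{equation}

To bound $M$, let $x\in(0,r]$ and $\Lambda_{>x}:=\sum_{j:\,x<r_j\le r}\Lambda_j$. With probability $he^{\Lambda_{>x}}$, no index with $r_j\le x$ produces a candidate above $v$. In that case the winner has $R>x$. Hence $s\ge(x/r)^2he^{\Lambda_{>x}}$, and
\[
M=\int_0^r\Lambda_{>x}\,dx\le\int_0^r\Big(\log\frac sh+2\log\frac rx\Big)dx=r\log\frac sh+2r .
\]
Substitute this in \eqref{eq:light} and use $\delta\le r$ and the weighted AM--GM inequality:
\[
h'(v)\le e^{5r}h^{1-2r}s^{2r}\le e^{5r}(h+2rs)\le h+11rs .
\]
The last step uses $e^{5r}\le1+7r\le1.7$ and $h\le s$. Averaging over $V$ in \eqref{eq:heavy} gives
\begin{equation}\label{eq:fixed-k}
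\cA'_{k+1}(H)\le\cA_k(H)+11r\,\E[m\mid k]+r_0^2/r .
\end{equation}

\emph{The noise.} Set $f=0$ on negative numbers. By (N2), for all $k\ge0$,
\[
f(k)\le f(k-1)+\varphi(k)\le f(k-1)+rf(k)+2r_0^2\,\one\{k\le1/r\}.
\]
Integrate against $\cA'_k(H)$ and apply \eqref{eq:fixed-k}:
\[
\cA'(H)\le\int_0^\infty f(k)\cA'_{k+1}(H)\,dk+r\cA'(H)+\frac{2r_0^2}r\le\cA(H)+11r\sigma+r\cA'(H)+\frac{3r_0^2}r .
\]
Finally, $\sigma\ge r_0^2/r^2$ and $\sigma\ge\cA(H)$. So $(1-r)(\cA'(H)-\cA(H))\le15r\sigma$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
It suffices to show that
\begin{equation}\label{eq:goal}
\E_\cA\big[e^{tL-Ct^2R^2}\big]\le1\qquad\text{for all }t\ge1 .
\end{equation}
Indeed, this covers the orders $\alpha=1+t\ge2$. For $t<1$, the case $t=1$ and Jensen's inequality give $\E_\cA[e^{t(L-CR^2)}]\le1$, which covers the remaining orders.

Let $\kappa\le1/10$ be a universal constant to be fixed at the end, and let $C=8+4/\kappa^2$. Constants hidden in $O(\cdot)$ below do not depend on $\kappa$. Fix $t\ge1$ and use \eqref{eq:scale} with $r=\kappa/t$. Since $\sigma\ge\min(1,r_0^2/r^2)$, we have $m\le\sigma(R/r_0)^2$. Let $X':=(-L/(4R)-1)_+$. Lemma~\ref{lem:tail}, applied to both orders of $D,D'$, gives
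\begin{equation}\label{eq:moments}
\E_\cA[me^{X^2}]\le2\sigma,\qquad\E_{\cA'}[m\,\psi(X')]\le\sigma .
\end{equation}

On $H$ we have $m=1$ and $tR>\kappa$. Also $tL\le4tR(1+X)\le1+X^2+8t^2R^2$. Hence
\begin{equation}\label{eq:on-H}
\E_\cA\big[e^{tL-Ct^2R^2}\one_H\big]\le e^{1-(C-8)\kappa^2}\,\E_\cA[me^{X^2}]\le2e^{-3}\sigma\le\sigma/8 .
\end{equation}
If $r<r_0$, then $H$ contains every output and we are done. So assume $r\ge r_0$.

Let $S$ be the complement of $H$. On $S$ we have $t^2R^2=\kappa^2m$, so $e^{-Ct^2R^2}\le e^{-m}\le1-m/2$. Using $e^{tL}\ge1+tL$, then $m|tL|\le(m+t^2L^2)/2$, and then \eqref{eq:taylor}, we get
\[
e^{tL-Ct^2R^2}\le e^{tL}-\frac m4+\frac{t^2L^2}4\le1-\frac m4+t(1-e^{-L})+2t^2L^2\max(e^{tL},e^{-L}).
\]
We take the expectation of each part over $S$. First,
\[
\E_\cA[(1-m/4)\one_S]\le\E_\cA[1-m/4]=1-\sigma/4 .
\]
Second, by Lemma~\ref{lem:flow},
\[
t\,\E_\cA[(1-e^{-L})\one_S]=t\big(\cA(S)-\cA'(S)\big)=t\big(\cA'(H)-\cA(H)\big)\le17\kappa\sigma .
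\]
For the last part, split $S$ into three regions.
\begin{itemize}
\item If $L\ge0$, then $t^2L^2e^{tL}\le16\kappa^2m(1+X)^2e^{4\kappa(1+X)}\le O(\kappa^2)\,me^{X^2}$.
\item If $-8R\le L<0$, then $t^2L^2e^{-L}\le64\kappa^2me^{8\kappa}$, because $R\le r\le\kappa$.
\item If $L<-8R$, then $X'>1$, so $t^2L^2=16\kappa^2m(1+X')^2\le64\kappa^2m\,\psi(X')$. The factor $e^{-L}$ turns the expectation under $\cA$ into one under $\cA'$.
\end{itemize}
By \eqref{eq:moments}, each region contributes $O(\kappa^2)\sigma$. Adding \eqref{eq:on-H}, the left side of \eqref{eq:goal} is at most
\[
1-\sigma\Big(\frac14-\frac18-17\kappa-O(\kappa^2)\Big).
\]
This is at most $1$ for a sufficiently small universal $\kappa$.
\end{proof}

\subsection{Choosing the Parameters}

\begin{proof}[Proof of Theorem~\ref{thm:zcdp}]
Since $\Pr[k>\sqrt{B/\rho'}]=e^{-B}$, accuracy follows from Lemma~\ref{lem:acc}. For privacy, we verify \eqref{eq:cond} with $r_0=\sqrt{\rho'}$ and $r_j=\lambda_j\ge r_0$.

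Let $g_j:=r_j^2/\rho_j=1600\,\Gamma_j/\rho_j\ge1600$. The last term of \eqref{eq:Gamma} gives $r_j\ge40\rho_j\sqrt{B/\rho'}$. Hence $\rho_j\le r_j/2$, and
\[
2\log\frac{r_j}{r_0}\le\frac{r_j}{r_0}\le r_j\sqrt{B/\rho'}\le\frac{g_j}{40}.
\]
The middle term of \eqref{eq:Gamma} gives $\log\frac1{pw_j}\le g_j/1600$. The first and last terms give $\Gamma_j\ge2\rho_j\sqrt B$, so $\log B\le\sqrt B\le g_j/3200$. Altogether,
\[
\log\frac{T_jr_j^2}{w_jr_0^2}\le g_j\Big(\frac2{40}+\frac1{1600}+\frac1{3200}\Big)\le\frac{g_j}{16}.
\]
By \eqref{eq:zcdp-tail} and $\rho_j\le r_j/2$, the probability in \eqref{eq:cond} is at most $e^{-g_j(x+1/2)^2/4}\le e^{-g_j/16}e^{-2x^2}$. So \eqref{eq:cond} holds, and Proposition~\ref{prop:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:both}]
Here $\delta=0$ and $f(k)\le e^{\eps'}f(k+1)$. So Lemma~\ref{lem:shift} gives $\E W_k(o,i)\le e^{\eps_i+\eps'}\E W'_k(o,i)$, and the pure-DP claim follows from \eqref{eq:density}. For zCDP, apply Proposition~\ref{prop:main} with $r_0=\eps'$ and $r_j=\max(\eps_j,\eps')$; the left side of \eqref{eq:cond} is zero. For accuracy, let $\eps'K=B+\log(2+2B)$. Then $\Pr[k>K]=(1+\eps'K)e^{-\eps'K}\le e^{-B}$, and Lemma~\ref{lem:acc} applies.
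\end{proof}

\section{A Matching Lower Bound}

Fix budgets $\rho_1,\dots,\rho_d>0$ and let $\cO=\Z$. A tuner is \emph{black-box} if it learns about the mechanisms and the dataset only through independent runs, which it may request adaptively, and if its expected number of runs is at most some finite $T$ on all inputs. The tuner and $T$ may depend arbitrarily on the budgets, $p$, and $\beta$. The tuner has \emph{costs} $c_1,\dots,c_d>0$ if, for every $\cD$ and all $\rho_j$-zCDP mechanisms, it is ex-post $\trho$-zCDP for some $\trho$ with $\trho(o,i)\le c_i$. We place no restriction on $\trho(\bot)$.

\begin{theorem}[Optimality]\label{thm:lower}
Let $p\le1/2$, $\beta\le1/4$, and $C_0=3072$. Suppose a $(p,\beta)$-accurate black-box tuner has costs $c_1,\dots,c_d\le1/C_0$. Then there are weights $w$ such that, with $\rho'=\min_jc_j$,
\[
\Gamma_j(\rho',w)\le84\,C_0\,c_j\qquad\text{for all }j\in[d].
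\]
\end{theorem}

The proof sets two constraints against each other. A tuner that returns an output from an event of probability $q$ of $\cM_j$ must pay about $\rho_j\log(1/q)$, because zCDP allows rare events to be more sensitive than typical ones. On the other hand, the probability that a cheap mechanism wins can change only slowly. So the tuner must keep returning good outputs of $\cM_j$ even after they have become very rare.

\subsection{The Cost of Returning a Rare Output}

\begin{lemma}\label{lem:rare}
Let $q,\eps\in(0,1]$. Let $P,U,U'$ be distributions with $e^{-\eps}U\le U'\le e^\eps U$. Then $(1-q)P+qU$ and $(1-q)P+qU'$ are $\frac{3\eps^2}{\log(e/q)}$-close.
\end{lemma}
\begin{proof}
Let $\Lambda=\log(e/q)$ and $t>0$. Let $I=\exp(t\,\mathrm D_{1+t})$ for the two mixtures, in either order. If $t\eps>\Lambda/2$, then $I\le e^{t\eps}\le e^{2t^2\eps^2/\Lambda}$. Otherwise, $qe^{(t+1)\eps}\le e^{2-\Lambda/2}\le2e/\Lambda$. Use the joint convexity of $(a,b)\mapsto a^{1+t}b^{-t}$, and apply \eqref{eq:taylor} to the privacy loss between $U$ and $U'$. The term $1-e^{-x}$ has mean zero, so
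\[
I\le1+q\,\tfrac{t(t+1)}2\,\eps^2e^{(t+1)\eps}\le1+e\,t(t+1)\eps^2/\Lambda .
\]
In both cases $I\le\exp(3t(t+1)\eps^2/\Lambda)$.
\end{proof}

Fix a tuner as in Theorem~\ref{thm:lower}, and let $c_{\min}=\min_jc_j$. Its behavior is determined by the tuple $(\cQ_1,\dots,\cQ_d)$, which we call an \emph{instance}. Two instances are \emph{adjacent} if their $j$th entries are $\rho_j$-close for every $j$. Adjacent instances define valid mechanisms on a pair of neighboring datasets, so Lemma~\ref{lem:event} applies to them.

Let $N$ be even, and let $U$ be uniform on $[N]$. In a \emph{standard} instance, $\cM_j$ returns a sample from $U$ with some probability $q_j$, and otherwise returns a default value in $\{-1,0\}$. Unless stated otherwise, $q_j=0$ and the default is $-1$.

Split $[N]$ into pairs $\{1,2\},\{3,4\},\dots$. A \emph{collision} occurs if two runs give values in the same pair. On a standard instance, this has probability at most $T/u+u^2/N$ for every positive integer $u$. We fix $N$ so large that the collision probability is always at most $\sqrt{c_{\min}}$.

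\begin{lemma}\label{lem:hidden}
Consider a standard instance and a set $J\subseteq[d]$. Suppose $\rho_j\ge\rho$, $c_j\le c\le1/C_0$, and $q_j\le q$ for all $j\in J$, where $q\in(0,1]$. If $\rho\log(e/q)\ge C_0c$, then the tuner returns a positive value from an index in $J$ with probability at most $1/4$.
\end{lemma}
\begin{proof}
Assume $J\ne\emptyset$, call the probability $g$, and let $\gamma=16\sqrt c\le1/2$. Choose $\chi:[N]\to\{\pm1\}$ by giving the two members of each pair opposite signs, uniformly and independently across pairs. For every $j\in J$, replace $U$ by $U_\chi(v):=(1+\gamma\chi(v))/N$. By Lemma~\ref{lem:rare} with $\eps=2\gamma$, the new instance is adjacent to the old one, since $12\gamma^2=C_0c$.

Let $\cA$ and $\cA_\chi$ be the output distributions on the two instances. Let $E_\chi$ be the set of candidates $(v,j)$ with $j\in J$, $v\in[N]$, and $\chi(v)=1$. Since $\cA$ does not depend on $\chi$, we have $\E_\chi\cA(E_\chi)=g/2$.

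The likelihood ratio of a complete execution, between the new and the old instance, is $\prod_v(1+\gamma\chi(v))$. The product is over the positive values received from indices in $J$. Suppose the execution has no collision and returns one of these values, $v^*$. Then the signs in the product are independent, so
\[
\E_\chi\Big[\one\{\chi(v^*)=1\}\prod_v(1+\gamma\chi(v))\Big]=\frac{1+\gamma}2 .
\]
Such executions have probability at least $g-\sqrt c$ on the old instance. Hence $\E_\chi\cA_\chi(E_\chi)\ge(1+\gamma)g/2-\sqrt c$. Lemma~\ref{lem:event} now gives $\gamma g/2\le2\sqrt c$, that is, $g\le1/4$.
\end{proof}

\subsection{Constraints on the Costs}

The next lemma gives one constraint for each of $p$, $\beta$, and the number of mechanisms. Part (b) combines Lemma~\ref{lem:hidden} with a group privacy argument of the kind used by \citet{LT19}. Part (c) combines it with a correlation argument in the spirit of the fingerprinting lower bounds for selection \citep{BU17,SU17}.

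\begin{lemma}\label{lem:constraints}
The costs satisfy the following.
\begin{itemize}
\item[(a)] $\rho_j\log(e/p)<C_0c_j$ for all $j$.
\item[(b)] $\rho_j^2\log(1/\beta)\le48\,C_0\,c_ic_j$ for all $i,j$.
\item[(c)] Let $J\ne\emptyset$, $\rho=\min_{j\in J}\rho_j$, and $c=\max_{j\in J}c_j$. Then $|J|\le6\exp(\frac32C_0c/\rho)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Take $q_j=p$. By accuracy, the tuner returns a positive value from $j$ with probability at least $3/4$. So the inequality assumed in Lemma~\ref{lem:hidden} must fail for $J=\{j\}$.

For (b) and (c) we use a common construction, with $(\rho,c)=(\rho_j,c_j)$ in (b). For $x\in\Z$, define
\[
q(x):=\Pr\big[\mathcal N(0,1)>x\sqrt{2\rho}\big],\qquad n:=\big\lceil\sqrt{C_0c}/\rho\big\rceil .
\]
Changing a probability $q_j$ from $q(x)$ to $q(x+1)$ gives a $\rho$-close distribution, by post-processing of Gaussians. For $x\le0$ we have $q(x)\ge1/2\ge p$. Also $q(n)\le e^{-\rho n^2}$, so $\rho\log(e/q(n))\ge C_0c$. By (a), $\rho<C_0c\le\sqrt{C_0c}$, and therefore $n\le2\sqrt{C_0c}/\rho$.

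(b) Give $\cM_i$ the default value $0$, and let $q_j=q(x)$. We allow $i=j$. Let $a(x)$ be the probability that the tuner returns $(0,i)$. Accuracy with $o^*=1$ gives $a(0)\le\beta$. At $x=n$, accuracy with $o^*=0$ gives a non-negative value with probability at least $3/4$. By Lemma~\ref{lem:hidden}, the value is positive with probability at most $1/4$. So $a(n)\ge1/2$. Applying Lemma~\ref{lem:event} $n$ times yields
\[
\sqrt{\log(1/\beta)}\le\sqrt{\log2}+n\sqrt{c_i}.
\]
Since $\log2\le\frac12\log(1/\beta)$ and $(1-1/\sqrt2)^2\ge1/12$, we get $\log(1/\beta)\le12n^2c_i\le48C_0c_ic_j/\rho_j^2$.

(c) Let $\gamma=40\sqrt c<1$. Then $\gamma n\le80\sqrt{C_0}\,c/\rho\le\frac32C_0c/\rho$. Suppose for contradiction that $|J|\ge6e^{\gamma n}$. For $x\in\Z^J$, consider the instance with $q_j=q(x_j)$ for $j\in J$. Let $a_j(x)$ be the probability that the tuner returns a positive value from $j$.

Independently for $j\in J$, draw $x_j$ with $\Pr[x_j=z]\propto e^{-\gamma|z-n|}$, and draw a fair bit $b_j$. Put $x'=x-b$. The instances $x$ and $x'$ are adjacent. Apply Lemma~\ref{lem:event} to the positive outputs from $\{j:b_j=1\}$, and to those from $\{j:b_j=0\}$. Since $b$ is independent of $x$,
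\begin{equation}\label{eq:corr}
\E\sum_j(2b_j-1)a_j(x')\le\E\sum_j(2b_j-1)a_j(x)+2\sqrt c=2\sqrt c .
\end{equation}
By Bayes' rule, $\E[2b_j-1\mid x']$ equals $\tanh(\gamma/2)$ if $x'_j<n$, and $-\tanh(\gamma/2)$ otherwise. So the left side of \eqref{eq:corr} equals
\[
\tanh(\gamma/2)\cdot\E\Big[\sum_ja_j(x')-2\sum_{j:\,x'_j\ge n}a_j(x')\Big].
\]
The second sum is at most $1/4$ by Lemma~\ref{lem:hidden}. Each $x'_j$ is non-positive with probability at least $e^{-\gamma n}/2$, so some $x'_j$ is non-positive with probability at least $1-e^{-3}$. By accuracy, the first sum has mean at least $\frac34(1-e^{-3})>0.7$. As $\tanh(\gamma/2)\ge\gamma/3$, the left side of \eqref{eq:corr} is at least $\gamma/15>2\sqrt c$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $s_j:=C_0c_j/\rho_j$ and $w_j:=e^{-10s_j}$. By Lemma~\ref{lem:constraints}(a), $s_j>1$. We first show that $\sum_jw_j\le1$. For integers $a,b\ge0$, let
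\[
J_{a,b}:=\{j:\ 2^a\le c_j/c_{\min}<2^{a+1},\ \ 2^b\le s_j<2^{b+1}\}.
\]
These sets partition $[d]$. For a non-empty $J_{a,b}$, the ratio $C_0c/\rho$ in part (c) is at most $4\cdot2^b$, so $|J_{a,b}|\le6e^{6\cdot2^b}$. Part (b), with $c_i=c_{\min}$, gives $c_j/c_{\min}\le s_j^2$. So $J_{a,b}$ is empty unless $a\le2b+1$. Therefore
\[
\sum_jw_j\le\sum_{b\ge0}6(2b+2)\,e^{-4\cdot2^b}<1 .
\]
Finally, $B\le\frac32\log(1/\beta)$, and parts (a) and (b) give
\[
\Gamma_j(c_{\min},w)=c_{\min}+\rho_j\log\frac ep+10\rho_js_j+\frac{\rho_j^2B}{c_{\min}}\le(1+C_0+10C_0+72C_0)\,c_j .\qedhere
\]
\end{proof}

The two bounds together settle how close the cost can stay to the winner's own budget.

\begin{corollary}\label{cor:factor}
Let $p\le1/2$, $\beta\le1/4$, and $F_0:=\log(d/p)+\sqrt{(\rho_{\max}/\rho_{\min})\log(1/\beta)}$. Suppose $F_0\rho_{\max}\le1/C_0$. Then the infimum of all $F$ for which a $(p,\beta)$-accurate black-box tuner has costs $F\rho_1,\dots,F\rho_d$ is $\Theta(F_0)$.
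\end{corollary}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:zcdp} with $w_j=1/d$ and $\rho'=\sqrt{\rho_{\min}\rho_{\max}\log(1/\beta)}\le1$. For the lower bound, we may assume $F\le F_0$, so that Theorem~\ref{thm:lower} applies. Some weight is at most $1/d$, so $\log(d/p)=O(F)$. Also $\rho'=O(F\rho_{\min})$ and $\rho_{\max}B/\rho'=O(F)$. Multiplying these gives $B\rho_{\max}/\rho_{\min}=O(F^2)$.
\end{proof}

The intensities in Theorem~\ref{thm:zcdp} are exponential in $\rho_jB/\rho'$, and this too is unavoidable. In the proof of Lemma~\ref{lem:constraints}(b), take instead $n=\lceil\sqrt{\log(4T)/\rho_j}\rceil$. The tuner then sees a positive value with probability at most $Tq(n)\le1/4$, so again $\log(1/\beta)\le12n^2c_i$. Since $T\ge3/4$ and $\rho_j<1$, we have $n^2\le4\log(4T)/\rho_j$. Thus $\log(4T)\ge\rho_j\log(1/\beta)/(48c_{\min})$.

\section{Conclusion and Open Problems}

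Random dropping, with suitable rates and Rayleigh noise, attains every ex-post zCDP cost vector available to black-box tuners in the high-privacy regime, up to a universal factor. The same algorithm gives an RDP bound that ignores the losers' budgets, and it strengthens the pure-DP guarantee of \citet{GKK25}.

We leave two questions. The first is to find the sharp constants under zCDP. Ours are too large for deployment, where Theorem~\ref{thm:rdp} is the more useful bound. The second is to determine the optimal tradeoff when some costs are large, a regime covered by Theorem~\ref{thm:zcdp} but not by Theorem~\ref{thm:lower}.

\end{document}
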